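\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bl}{{\bf l}}
\newcommand{\bd}{{\bf d}}

\title{Escape rates in a stochastic hybrid neural network by the method of test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intrinsic noise causes a bistable neural network to switch between its stable states at exponentially rare times. Bressloff and Newby calculated the escape rate for a velocity jump model of such a network, using formal asymptotics in the ratio $\eps$ of the spiking and synaptic time scales. We give a direct proof based on Dynkin's formula. For one population with sigmoidal gain and nondegenerate fixed points, averaging over the lifetimes of the spikes turns the solution of a first order linear equation into explicit sub- and supersolutions. This proves their formula for the mean first passage time and the decay rate of the survival probability, with relative error $O(\sqrt\eps\log(1/\eps))$, and shows that the exit time is asymptotically exponential. For two or more populations we assume that the weight matrix is invertible, that the separatrix is the stable manifold of one saddle, and that the WKB potential and amplitude appearing in the formula are regular and nondegenerate on a neighborhood of the closed well. The rate then follows from a maximum principle. It is the rate of Bressloff and Newby, with one second derivative of the potential replaced by a Schur complement.
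\end{abstract}

\section{Introduction}

A population of neurons with recurrent excitation can have two stable levels of activity. Fluctuations in spiking make each level metastable, and the basic quantitative question is how long the network stays near one level before it reaches the separatrix. Bressloff and Newby \cite{BN} studied this question in a stochastic hybrid model, where continuous synaptic currents are driven by discrete spike counts that relax on a much shorter time scale $\eps$. For networks of one and two populations they obtained an escape rate of Kramers type, including its prefactor. Their calculation builds on work on ion channels and gene networks \cite{KN,NC}. It combines an eigenfunction expansion, a WKB approximation of the quasistationary density, and two boundary layers for the adjoint eigenfunction, one of which involves infinitely many modes. As they point out, the calculation is formal.

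We know of no earlier proof of either formula. Large deviation theory for hybrid systems \cite{Kifer,BF} addresses the exponent only. Prefactors have been proved for certain piecewise deterministic samplers \cite{Mon,LMN}, whose invariant measure is known, which is not the case here. For diffusions without an explicit invariant measure, the prefactor was derived formally by Maier and Stein \cite{MS} and by Bouchet and Reygner \cite{BR}. The closest rigorous result is the recent proof of the latter formula by Nectoux \cite{Nec}, for additive noise and a smooth double-well quasipotential. That proof uses potential theory, sharp capacity estimates and a separate analysis of the invariant density, and it relies on ellipticity, which the hybrid model lacks.

Here we obtain the escape rates by inserting explicit test functions into Dynkin's formula. In \S 2 we define the model and reduce the problem to two bounds on mean occupation times. In \S 3 we treat one population, where the only ingredients are an exact identity for the generator and Laplace's method. In \S 4, whose proof is independent of \S 3, we treat any number of populations. There we smooth the occupation measure with a Gaussian, which produces an elliptic inequality, and apply the maximum principle. Neither proof uses spectral theory, matched asymptotics, large deviation theory or capacities.

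Three remarks fix the scope of the results and the origin of the methods.
\medskip

\noindent (i) There is no numbered theorem in \cite{BN}. We take its main result to be the rate formulas of its \S 3.4 and \S 4.4, together with the assertions that the mean first passage time is the inverse rate and that the first passage time is asymptotically exponential. Theorem \ref{T1} proves this for one population throughout the bistable regime.
\medskip

\noindent (ii) The two-population formula is written in terms of solutions of a Hamilton--Jacobi equation and a transport equation, which \cite{BN} tacitly takes to be smooth up to the saddle. Theorem \ref{T2} states this regularity as a hypothesis, in H\"older form. It can fail for irreversible systems \cite{MS}, and we do not verify it for the parameters simulated in \cite{BN}. The printed prefactor also needs a correction when a mixed derivative of the potential is nonzero at the saddle; see \S\ref{res2}.
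\medskip

\noindent (iii) Several devices are borrowed. Correcting a test function to remove a fast variable goes back to \cite{PSV}, and \S 2 uses Kac's moment formula \cite{FP}. The averaging in \S 3 is suggested by solvable models of gene expression with exponentially distributed bursts \cite{FCX,LD}. Studying the ratio of a density to its WKB approximation along the reversed flow is familiar for diffusions \cite{Day,Mik}, and limits of this ratio on the scale $\sqrt\eps$ are used in \cite{Nec}. Error functions are the standard test functions at a saddle \cite{BEGK,LM}.

\section{Network model and the backward equation}

The model of \cite{BN} has $M$ populations, with synaptic currents $U\in{\mathbb R}^M$ and spike counts $N\in\{0,1,\ldots\}^M$. Between jumps $dU/dt=-U+{\bf w}N$. The count $N_i$ increases by one at rate $F(U_i)/\eps$ and decreases by one at rate $N_i/\eps$, where
\[
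F(u)=\frac{F_0}{1+\e^{-\gamma(u-\kappa)}},\qquad F_0,\gamma>0 .
\]
Thus each spike is counted for an exponential lifetime of mean $\eps$. As in \cite{BN}, the weight matrix ${\bf w}$ is invertible. Put $X={\bf w}^{-1}U$ and $f_i(x)=F(({\bf w}x)_i)$. The process $Z=(X,N)$ has generator
\begin{equation}\label{gen}
Lg=(n-x)\cdot\nabla g+\frac1\eps\sum_i\Big(f_i(x)[g(n+e_i)-g(n)]+n_i[g(n-e_i)-g(n)]\Big),
\end{equation}
and the mean-field equation is $\dot x=b(x)\equiv f(x)-x$.

Let $T$ be the first time that $X$ leaves the basin of attraction of a stable fixed point $x_-$. By the principal eigenvalue we mean the decay rate of the survival probability from the initial state $z$,
\[
\lambda_0=\sup\{s:\ \E_z\e^{sT}<\infty\}.
\]
Throughout, $\eps$ is small, $R=\log(1/\eps)$, $|n|=\sum_in_i$, and $c,C$ denote positive constants independent of $\eps$.

\subsection{Dynkin's formula}
Suppose that $g$ is $C^1$ in $x$, and that $g$ and $\nabla g$ grow at most exponentially. Since the upward jumps are dominated by a Poisson process, Dynkin's formula \cite{Davis}
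\[
\E_zg(Z_\tau)-g(z)=\E_z\int_0^\tau Lg(Z_t)\,dt
\]
holds for bounded stopping times $\tau$. For example, $V=\sqrt{1+|x|^2}+2\eps|n|$ satisfies
\begin{equation}\label{V}
LV\le C-\sqrt{1+|x|^2}-|n|\le C-V .
\end{equation}
Hence $LV\le-1$ outside a fixed bounded set $\cC$ of states, and the mean time to reach $\cC$ from $z$ is at most $V(z)$.

\subsection{Reduction to mean occupation times}
All of our conclusions will come from the following observation.

\begin{lemma}\label{kac}
Let $\lambda$, $\eta$ and a set of states $\cS$ depend on $\eps$, with $\lambda=o(\eps)$, $\eps\le\eta\to0$, and $V\le C$ on $\cS$. Suppose that
\begin{equation}\label{two}
\E_zT\le\frac{1+\eta}{\lambda}+CV(z)\ \mbox{ for all } z,\qquad
\E_z\int_0^T{\bf 1}_{\cS}(Z_t)\,dt\ge\frac{1-\eta}{\lambda}\ \mbox{ for } z\in\cS .
\end{equation}
Then, for $z\in\cS$, both $\lambda\E_zT$ and $\lambda_0/\lambda$ are $1+O(\eta)$, and $\lambda T$ converges in law to a unit exponential variable.
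\end{lemma}

\begin{proof}
Let ${\mathcal G}\psi(z)=\E_z\int_0^T\psi(Z_t)dt$. The Markov property gives ${\mathcal G}^k1=\E_zT^k/k!$. By (\ref{V}) we have ${\mathcal G}V\le V+C{\mathcal G}1$. Since $\lambda=o(\eps)$, it follows from (\ref{two}) that
\[
\lambda{\mathcal G}(1+\eps V)\le(1+C\eta)(1+\eps V),\qquad \lambda{\mathcal G}{\bf 1}_{\cS}\ge(1-\eta){\bf 1}_{\cS}.
\]
Iteration gives $\lambda(\E_zT^k/k!)^{1/k}=1+O(\eta)$ on $\cS$, uniformly in $k\ge1$. The three claims follow from the case $k=1$, the root test, and the method of moments.
\end{proof}

\section{Escape in a one-population model}

Let $M=1$ and $w>0$. In the bistable regime the two smallest fixed points $0<x_-<x_*$ of $f$ satisfy $f'(x_-)<1<f'(x_*)$. The process starts in $[0,x_*)$ and remains nonnegative, and $T$ is the time at which it reaches $x_*$. Define
\[
r(x)=\frac{x}{f(x)},\qquad \Phi(x)=\int_{x_-}^x\Big(1-\frac{f(s)}s\Big)ds,
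\]
and
\begin{equation}\label{lam1}
\lambda=\frac{x_-}{\pi}\sqrt{\Phi''(x_-)|\Phi''(x_*)|}\;
\exp\Big(-\int_{x_-}^{x_*}(r-1)\,ds-\frac{\Phi(x_*)}{\eps}\Big).
\end{equation}
We will construct functions $g$ with $Lg\approx1$ that are close to $1/\lambda$ at $x_*$ and much smaller in the well. Dynkin's formula then gives $\E T\approx1/\lambda$.

The values of $f$ beyond $x_*$ do not affect $T$, so we replace $f$ there by its tangent line at $x_*$. Then $f'$ is Lipschitz and $c\le f'\le C$ on $[0,\infty)$.

\subsection{Averaging over spike lifetimes}
If $n$ spikes are present, the total input that they have yet to deliver is $\eps S_n$, where $S_n$ is a sum of $n$ independent unit exponential variables. For a function $G$ with bounded continuous derivative, set
\[
G_n(x)=\E\,G(x+\eps S_n).
\]
Integration by parts in the last exponential variable gives
\begin{equation}\label{diff}
G_{n+1}-G_n=\eps G'_{n+1}.
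\end{equation}
When $g(x,n)=G_{n+j}(x)$ is substituted into (\ref{gen}), the downward jumps therefore cancel the term $n\partial_xg$ exactly:
\begin{equation}\label{key}
LG_{n+j}=fG'_{n+j+1}-xG'_{n+j},\qquad j=0,1,\ldots.
\end{equation}
We also note, from the form of the gamma density, that for bounded $\psi$
\begin{equation}\label{bias}
\E[S_n\psi(x+\eps S_n)]=n\psi_{n+1},\qquad \E[S_n^2\psi(x+\eps S_n)]=n(n+1)\psi_{n+2}.
\end{equation}

\subsection{A first order equation}
The following construction is carried out once for each choice of sign. Let $a=x^2r'\mp\sqrt\eps$ on $[0,x_*]$, continued as a constant beyond $x_*$, and put $\tilde f=f+\eps a$. The equation
\begin{equation}\label{ode}
\eps y\beta'+(\tilde f-y)\beta=1,\qquad y\ge0,
\end{equation}
has the positive solution
\begin{align}
\beta(y)&=\frac1\eps\int_0^y\exp\Big(\frac1\eps\int_t^y\Big[1-\frac{\tilde f(s)}s\Big]ds\Big)\frac{dt}t\label{b1}\\
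&=\frac1\eps\int_0^1\exp\Big(\frac1\eps\int_t^1\Big[y-\frac{\tilde f(sy)}s\Big]ds\Big)\frac{dt}t .\label{b2}
\end{align}
Differentiating (\ref{b2}) and using $c\le\tilde f'\le C$ shows that $-C\beta\le\eps\beta'\le(1-c)\beta$. By (\ref{diff}) there is thus a constant $q\ge1$ with
\begin{equation}\label{ratio}
q^{-1}\beta_n\le\beta_{n+1}\le q\beta_n .
\end{equation}

We need the following information on the size of $\beta$ and of $\Theta(y)=\int_0^y\beta$:
\begin{gather}
\beta\le C/\eps\ \mbox{ on }[0,x_-],\qquad
\beta\asymp\eps^{-1/2}\e^{\Phi/\eps}\ \mbox{ on }[x_-,x_*],\qquad
\sup\beta\le C\beta(x_*),\label{size}\\
\lambda\Theta(x_*)=1+O(\sqrt\eps).\label{lap}
\end{gather}
For $s\le x_-$ we have $1-\tilde f(s)/s\le\eps(C-1/s)$. The exponential in (\ref{b1}) is then at most $Ct/y$, which gives the first bound. The second is Laplace's method at $t=x_-$. For the third, note that $\tilde f(y)-y\ge\eps$ when $y\ge x_*+C\eps$. In that range (\ref{ode}) shows that $\beta$ decreases wherever it exceeds $1/\eps$, and on $[x_*,x_*+C\eps]$ it changes by a bounded factor. Finally, Laplace's method at $(t,y)=(x_-,x_*)$, where $y$ ranges over one side only, gives
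\[
\Theta(x_*)=\frac{1+O(\sqrt\eps)}{\eps x_-}\sqrt{\frac{2\pi\eps}{\Phi''(x_-)}}\;\frac12\sqrt{\frac{2\pi\eps}{|\Phi''(x_*)|}}\;
\exp\Big(\frac{\Phi(x_*)}\eps-\int_{x_-}^{x_*}sr'(s)\,ds\Big).
\]
Since $r=1$ at both fixed points, $-\int sr'=\int(r-1)$, and (\ref{lap}) follows.

\subsection{Sub- and supersolutions}
All estimates in this subsection are uniform in $x\in[0,x_*]$ and $n\ge0$. Take $G=\Theta-\eps\beta$, so that $G'_{n+1}=\beta_n$ by (\ref{diff}). Then (\ref{key}) gives
\[
I_n\equiv LG_n=f\beta_n-xG_n',\qquad I_{n+1}=f\beta_{n+1}-x\beta_n .
\]
Equation (\ref{ode}) reads $\tilde f\beta-yG'=1$. Evaluating it at $y=x+\eps S_n$ and averaging with (\ref{bias}), we find
\[
I_n=1+\eps n\beta_n-\E\big[(\tilde f(y)-f(x))\beta(y)\big].
\]
Now expand $\tilde f(y)$ about $x$, to zeroth and then to first order, and use (\ref{bias}) and (\ref{ratio}):
\begin{align}
I_n&=1+O(\eps(n+1)\beta_n),\label{I0}\\
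I_n&=1+\eps[(n-a)\beta_n-nf'\beta_{n+1}]+O(\eps^2(n+1)^2\beta_n).\label{I1}
\end{align}
Equation (\ref{I0}) has two consequences, the second by way of (\ref{diff}) and (\ref{key}):
\begin{equation}\label{cons}
\beta_{n+1}=r\beta_n+O(1+\eps(n+1)\beta_n),\qquad
\eps L\beta_{n+1}=I_{n+2}-I_{n+1}=O(\eps(n+1)\beta_n).
\end{equation}
Hence, for any nonnegative sequence $d_n$,
\begin{equation}\label{prod}
\eps L(d_n\beta_{n+1})=f(d_{n+1}-d_n)\beta_{n+2}-n(d_n-d_{n-1})\beta_n+O(\eps(n+1)d_n\beta_n).
\end{equation}

Write ${\mathcal E}=\eps(n+1)^2(1+\eps\beta_n)$. Using (\ref{I1}), (\ref{cons}), the identity $1-rf'=fr'$, and (\ref{prod}) with $d_n=n$, we obtain
\begin{align*}
LG_n&=1+\eps\beta_n(nfr'-a)+O({\mathcal E}),\\
L(\eps^2fr'n\beta_{n+1})&=\eps\beta_n(x^2r'-nfr')+O({\mathcal E}).
\end{align*}
The terms linear in $n$ cancel on addition, and by the choice of $a$ the sum is $1\pm\eps^{3/2}\beta_n+O({\mathcal E})$.

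To absorb the error, let $\zeta=\eps(2q)^n(1+\eps\beta_{n+1})$. Equations (\ref{gen}) and (\ref{prod}) give
\[
L\zeta\le(2q)^n(C-n/4)(1+\eps\beta_n)\le(C_1-(2q)^n)(1+\eps\beta_n)
\]
for some constant $C_1$. Our test functions are
\[
g_\pm=G_n+\eps^2fr'n\beta_{n+1}\mp\frac{\sqrt\eps}{C_1}\,\zeta .
\]
Since $\eps(n+1)^2=o(\sqrt\eps\,2^n)$ uniformly in $n$, they satisfy
\begin{equation}\label{sub}
\pm(Lg_\pm-1)\ge-\sqrt\eps+c\sqrt\eps\,(2q)^n(1+\eps\beta_n).
\end{equation}

The same term $\zeta$ takes care of the boundary values. By (\ref{diff}), the first two terms of $g_\pm$ differ from $\Theta(x)$ by at most $C\eps(n+1)\max_{j\le n+1}\beta_j(x)$. By (\ref{ratio}), $\zeta\ge c\eps^22^n\beta$. Therefore (\ref{size}) yields, for every $n$,
\begin{equation}\label{bdry}
\pm\big(g_\pm(x_*,n)-\Theta(x_*)\big)\le\beta(x_*)\big(C\eps(n+1)-c\eps^{5/2}2^n\big)\le C\eps R\,\beta(x_*)\le\frac{C\sqrt\eps R}{\lambda}.
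\end{equation}

\subsection{Principal eigenvalue}
We can now read off the escape rate.

\begin{theorem}\label{T1}
Consider the one-population model with $f'(x_-)<1<f'(x_*)$, started from any fixed state $(x_0,n_0)$ with $0\le x_0<x_*$. With $\lambda$ given by (\ref{lam1}),
\[
\E T=\lambda^{-1}\big(1+O(\sqrt\eps\log(1/\eps))\big),\qquad
\lambda_0=\lambda\big(1+O(\sqrt\eps\log(1/\eps))\big),
\]
and $\lambda T$ converges in law to a unit exponential variable as $\eps\to0$.
\end{theorem}

\begin{proof}
We check (\ref{two}) with $\eta=C\sqrt\eps R$. For fixed $\eps$ the term $\zeta$ dominates at large $n$, so $g_+$ is bounded above and $g_-$ is bounded below.

By (\ref{sub}), $Lg_+\ge1-\sqrt\eps$. Dynkin's formula at $T\wedge t$ shows that $\E_zT<\infty$, and Fatou's lemma gives
\[
(1-\sqrt\eps)\E_zT\le\E_zg_+(Z_T)-g_+(z).
\]
For $z\in\cC$ the count $n$ is bounded, so $-g_+(z)\le C\eps\beta(x_*)\le C\sqrt\eps/\lambda$. Together with (\ref{lap}) and (\ref{bdry}), this gives $\E_zT\le(1+\eta)/\lambda$ on $\cC$. Starting elsewhere adds at most $V(z)$.

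Next fix $x_1$ with $\max(x_0,x_-)<x_1<x_*$, and let $\cS=\{x\le x_1,\ (2q)^n\le1/\eps\}$. Outside $\cS$ the last term of (\ref{sub}) exceeds $2$, because either $(2q)^n>1/\eps$, or $q^n\beta_n\ge\beta$ is exponentially large. Hence $Lg_-\le(1+\sqrt\eps){\bf 1}_{\cS}$, and in the same way
\[
(1+\sqrt\eps)\,\E_z\int_0^T{\bf 1}_{\cS}(Z_t)\,dt\ge\E_zg_-(Z_T)-g_-(z).
\]
On $\cS$ we have $g_-\le\eps^{-C}\e^{\Phi(x_1)/\eps}$ by (\ref{ratio}) and (\ref{size}), which is exponentially smaller than $1/\lambda$. The second half of (\ref{two}) now follows from (\ref{lap}) and (\ref{bdry}), and Lemma \ref{kac} completes the proof.
\end{proof}

\subsection{Comparison with the formal result}
The rate in \S 3.4 of \cite{BN}, with a missing double prime restored, is
\[
\frac1\pi k(u_*)B\sqrt{\Phi_0''(u_-)|\Phi_0''(u_*)|}\,\e^{-\Phi_0(u_*)/\eps},
\]
where $u=wx$, $\Phi_0(u)=\Phi(x)$, $B=w^2x_*$ and $k=\e^{-\Phi_1}$. In the variable $x$, the function $\Phi_1$ is defined there by $\Phi_1(x_-)=0$ and the first equality in
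\[
\Phi_1'=\frac{\sum_nr^n[(n-x)\psi_n]'}{\sum_nr^n(n-x)\psi_n}=\frac1x+r-1,\qquad\psi_n=\e^{-x}\frac{x^n}{n!}.
\]
The second equality uses the first two moments of the Poisson law with mean $xr$. Thus $k(u_*)=(x_-/x_*)\exp(-\int_{x_-}^{x_*}(r-1))$, and their rate is exactly (\ref{lam1}).

\section{Escape in a model with two or more populations}

The excitatory--inhibitory network of \cite{BN} has $M=2$, but the argument is the same for every $M$. The potential $\Phi$ is no longer explicit. It solves the Hamilton--Jacobi equation
\begin{equation}\label{HJ}
b\cdot\nabla\Phi+\sum_if_ir_i(\partial_i\Phi)^2=0,\qquad r_i\equiv\frac1{1-\partial_i\Phi}>0 .
\end{equation}
Given a solution, put $h(x,n)=\e^{\Phi/\eps}\prod_ir_i^{n_i}$. Direct substitution into (\ref{gen}), using (\ref{HJ}), gives
\begin{equation}\label{tilt}
\widehat L\psi\equiv h^{-1}L(h\psi)=\frac1\eps A\psi+(n-x)\cdot\nabla\psi+P\psi,\qquad
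P=\sum_{i,j}r_in_i(n_j-x_j)\partial_{ij}\Phi .
\end{equation}
Here $A$ generates independent birth--death chains with birth rates $f_ir_i$ and death rates $n_i/r_i$. Their stationary laws are Poisson with means $m_i=f_ir_i^2$, and a bar will denote the corresponding average over $n$. The mean velocity $v=m-x$ satisfies, by (\ref{HJ}),
\begin{equation}\label{up}
v\cdot\nabla\Phi=\sum_im_i(\partial_i\Phi)^2 .
\end{equation}
We make the following assumptions, for some $\alpha\in(0,1]$.
\medskip

\noindent (H1) The boundary $\Gamma$ of the basin $\cD$ of $x_-$ is a smooth hypersurface with $\cD$ on one side. It is the stable manifold of a hyperbolic fixed point $x_*$, whose single unstable eigenvalue is $\nu$.
\smallskip

\noindent (H2) Equation (\ref{HJ}) has a solution $\Phi\in C^{2,\alpha}(O)$ on an open set $O\ni x_-,x_*$, with $\Phi(x_-)=0<\Delta\equiv\Phi(x_*)$. The well $W=\{x\in O\cap\overline\cD:\Phi\le\Delta\}$ is compact and meets $\Gamma$ only at $x_*$. The critical points of $\Phi$ in $W$ are $x_-$ and $x_*$, and the Hessians $\bH_-$ and $\bH_*$ at these points are invertible.
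\smallskip

\noindent (H3) The transport equation $\nabla\cdot(Kv)=\overline PK$ has a positive weak solution $K\in C^{0,\alpha}(O)$, normalized by $K(x_-)=1$.
\medskip

\noindent We will show that the escape rate is
\begin{equation}\label{lam2}
\lambda=\frac\nu\pi K(x_*)\sqrt{\frac{\det\bH_-}{|\det\bH_*|}}\;\e^{-\Delta/\eps}.
\end{equation}

We begin with the geometry. The minimum of $\Phi$ on $W$ is attained at an interior critical point, hence only at $x_-$. After shrinking $O$ we may therefore assume that $O$ is bounded, that $\Phi$ and $K$ are defined near $\overline O$, that $\overline O$ contains no other critical point, and that $\Phi\ge c|x-x_-|^2$ on $\overline O$.

Let $\ell$ be a positive multiple of the signed distance to $\Gamma$, positive in $\cD$, and scaled so that $\bl=\nabla\ell(x_*)$ obeys $\sum_if_i(x_*)l_i^2=\nu$. Since $\Gamma$ is the stable manifold, $\bl$ is a left eigenvector of $\nabla b(x_*)$ with eigenvalue $\nu$, and near $x_*$
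\begin{equation}\label{ell}
b\cdot\nabla\ell=\ell\,(\nu+O(|x-x_*|)).
\end{equation}
Put $\bd=-\bH_*^{-1}\bl$. The quadratic part of (\ref{HJ}) at $x_*$, evaluated in the direction $\bd$, reads $-\nu\,\bl\cdot\bd+\nu=0$. Hence
\begin{equation}\label{d}
\bl\cdot\bd=1,\qquad\bd^T\bH_*\bd=-1,\qquad(\bH_*+\bl\bl^T)\bd=0 .
\end{equation}
The tangent space $\bl^\perp$ of $\Gamma$ is $\bH_*$-orthogonal to $\bd$, so $\bH_*$ is nondegenerate on it. It is positive definite there because $\Phi\ge\Delta$ on $\Gamma\cap O$. It follows that $\bH_*+2\bl\bl^T$ is positive definite, and so
\begin{equation}\label{cone}
\Phi-\Delta\ge c|x-x_*|^2-\ell^2\quad\mbox{near }x_* .
\end{equation}

\subsection{The weighted occupation measure}
Fix a small $\delta>0$ and set
\[
\Omega=\{x\in O\cap\cD:\Phi<\Delta+\delta\},\qquad
\cS=\{(x,n):x\in W,\ \Phi\le\Delta-\delta,\ |n|\le R^2\}.
\]
Then $\overline\Omega\subset O$ and $\partial\Omega\subset\Gamma\cup\{\Phi=\Delta+\delta\}$. The set $\overline\Omega\cap\Gamma$ is as close to $x_*$ as we wish if $\delta$ is small enough.

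Let $\tau\le T$ be the first time that $X$ leaves $\Omega$ or $|N|$ reaches $n_\eps=\lceil1/(\eps\sqrt R)\rceil$. Up to that time $h=\e^{(\Phi+o(1))/\eps}$. For an initial state $z\in\cS$, which may depend on $\eps$, define
\[
\mu(\psi)=\E_z\int_0^\tau(h\psi)(Z_t)\,dt,\qquad\mu_\partial(\psi)=\E_z(h\psi)(Z_\tau).
\]

\begin{lemma}\label{crude}
We have $\E_z\tau\le\e^{C/\eps}$ and $\eps\log\P_z(|N_\tau|=n_\eps)\to-\infty$. Moreover,
\[
\mu(2^{|n|})+\eps\mu_\partial(2^{|n|})\le C\mu(1),\qquad\mu(1)\ge\e^{(\Delta-o(1))/\eps}.
\]
\end{lemma}

\begin{proof}
If $k$ is a large fixed integer, then $k$ spikes of the first population that are born before time $\eps$ and survive until time $1$ drive $X$ out of $\Omega$. Thus $\P(\tau\le1)\ge c\,\e^{-k/\eps}$ from every state, which bounds $\E_z\tau$. In particular, Dynkin's formula holds at $\tau$, and takes the form
\begin{equation}\label{dyn}
\mu(\widehat L\psi)=\mu_\partial(\psi)-(h\psi)(z).
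\end{equation}
Next, $L\eps^{-|n|/2}\le\eps^{-1}(C\eps^{-1/2}-|n|/2)\,\eps^{-|n|/2}\le\e^{1/\eps}$. Hence $\eps^{-n_\eps/2}\,\P_z(|N_\tau|=n_\eps)\le\e^{C/\eps}$, which proves the second claim.

For $|n|\le n_\eps$ we have $\eps P=o(|n|)$, so $\eps\widehat L2^{|n|}\le(C-c|n|)2^{|n|}\le C'-2^{|n|}$. By (\ref{dyn}),
\[
\mu(2^{|n|})+\eps\mu_\partial(2^{|n|})\le C'\mu(1)+\e^{(\Delta-\delta+o(1))/\eps}.
\]
Since $\Phi\ge\Delta$ on $\partial\Omega$, the second claim gives $\mu_\partial(1)\ge\e^{(\Delta-o(1))/\eps}$. The last term can therefore be absorbed on the left, and both remaining claims follow.
\end{proof}

Call a quantity {\em negligible} if it is $O(\eps^k\mu(1))$ for every $k$. By the lemma, $h(z)$ is negligible. So is the contribution of $\{|n|>R^2\}$ to $\mu(\psi)$ or $\mu_\partial(\psi)$ whenever $|\psi|\le\eps^{-C}(3/2)^{|n|}$.

\subsection{Elimination of the spike counts}
For a function $\varphi(x)$ write $[\varphi]=\sum_{k=0}^3\eps^{k/2}|\nabla^k\varphi|$ and
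\[
{\mathcal L}\varphi=v\cdot\nabla\varphi+\eps\sum_ir_im_i\partial_i^2\varphi+\overline P\varphi .
\]

\begin{lemma}\label{avg}
For $\varphi\in C^3$ and $y\in\overline O$ there is a function $\tilde\varphi(x,n)$, $C^1$ in $x$, such that on $\overline\Omega$
\[
|\tilde\varphi-\varphi|\le C\sqrt\eps(1+|n|)^2[\varphi],\qquad
|\widehat L\tilde\varphi-{\mathcal L}\varphi|\le C(\sqrt\eps+|x-y|^\alpha)(1+|n|)^4[\varphi].
\]
The same holds with $L$ and $b\cdot\nabla+\eps\sum_if_i\partial_i^2$ in place of $\widehat L$ and ${\mathcal L}$. In that case $|x-y|^\alpha$ and the term $k=0$ of $[\varphi]$ may be omitted.
\end{lemma}

\begin{proof}
The function $\varphi_1=\sum_ir_i(n_i-m_i)\partial_i\varphi$ solves $A\varphi_1=(m-n)\cdot\nabla\varphi$. Up to the permitted error, (\ref{tilt}) then gives $\widehat L(\varphi+\eps\varphi_1)=v\cdot\nabla\varphi+Q$, where
\[
Q=\sum_{i,j}r_i(n_j-x_j)\big[n_i\,\partial_{ij}\Phi(y)\,\varphi+\eps(n_i-m_i)\partial_{ij}\varphi\big].
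\]
On polynomials in $n$ of degree at most two, taken modulo constants, $A$ is a triangular matrix with negative diagonal and $C^1$ entries. So there is such a polynomial $\varphi_2$, without constant term, for which $A\varphi_2+Q$ is independent of $n$. Averaging shows that its value is $\overline Q$. Moreover $|\varphi_2|+\sqrt\eps|\nabla\varphi_2|\le C(1+|n|)^2[\varphi]$. Take $\tilde\varphi=\varphi+\eps\varphi_1+\eps\varphi_2$, and note that $v\cdot\nabla\varphi+\overline Q={\mathcal L}\varphi+O(|x-y|^\alpha|\varphi|)$. The last statement is the same computation for the solution $\Phi\equiv0$ of (\ref{HJ}).
\end{proof}

\subsection{Maximum principle and the quasistationary density}
The WKB approximation amounts to saying that the $x$-marginal of $\mu$ is close to a multiple of $K\,dx$. We need this at two places only.

\begin{proposition}\label{dens}
There is a number $\cN=\cN(\eps,z)$ such that the $x$-marginal of $\mu$ gives mass at most $C\cN\eps^{M/2}$ to every ball of radius $\sqrt\eps$, and
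\[
\frac1{\cN\eps^{M/2}}\,\mu\Big(\psi\Big(\frac{x-y_\eps}{\sqrt\eps}\Big)\Big)\longrightarrow K(\lim y_\eps)\int\psi
\]
for $y_\eps=x_-$ and for $y_\eps=x_*+R\sqrt\eps\,\bd$, whenever $\psi$ is continuous with Gaussian decay.
\end{proposition}

\begin{proof}
{\em Smoothing.} Let $\varphi_y(x)$ be the Gaussian density with mean $y$ and covariance $\sigma\eps{\bf I}$, where $\sigma>0$ is fixed so small that
\[
{\bf D}={\rm diag}(r_im_i)-\tfrac\sigma2(\nabla v+\nabla v^T)
\]
is positive definite on $\overline O$. Cut $K$ off outside a neighborhood of $\overline O$, and put
\[
K_\eps(y)=\int K\varphi_y\,dx,\qquad\rho(y)=\frac{\mu(\varphi_y)}{\cN K_\eps(y)},
\]
with $\cN$ chosen so that $\max_{\overline O}\rho=1$. The bound on balls is immediate. It implies that $\mu(1)\le C\cN$, that $|\nabla^k\rho|\le C_k\eps^{-k/2}$, and that $\rho\to0$ on $\partial O$.

We have $\nabla_x\varphi_y=-\nabla_y\varphi_y$ and $(x-y)_j\partial_{x_i}\varphi_y=-\sigma\eps\,\partial_{ij}\varphi_y-\delta_{ij}\varphi_y$. Expanding the coefficients of ${\mathcal L}$ about $y$ therefore transfers the derivatives to $y$:
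\begin{equation}\label{swap}
{\mathcal L}\varphi_y=\big(\cM+(\overline P-\nabla\cdot v)(y)\big)\varphi_y+O\Big(\eps^{\alpha/2}\Big(1+\frac{|x-y|}{\sqrt\eps}\Big)^3\varphi_y\Big),
\end{equation}
where $\cM$ is the elliptic operator
\[
\cM=-v(y)\cdot\nabla_y+\eps\sum_{i,j}D_{ij}(y)\partial_{y_i}\partial_{y_j}.
\]
We integrate (\ref{swap}) against $K\,dx$ and against $\mu$. By (H3) and the H\"older continuity of $Kr_im_i$, we have $\int K{\mathcal L}\varphi_y\,dx=O(\eps^{\alpha/2})$. By Lemma \ref{avg} and (\ref{dyn}), after discarding negligible terms,
\[
\mu({\mathcal L}\varphi_y)=\mu_\partial(\tilde\varphi_y)+O(\eps^{\alpha/2}R^8\cN).
\]
In the equation for the quotient $\rho$ the zeroth order terms cancel, and the cross term is $O(\eps|\nabla K_\eps||\nabla\rho|)=O(\eps^{\alpha/2})$. Thus
\[
K_\eps\cM\rho=\mu_\partial(\tilde\varphi_y)/\cN+O(\eps^{\alpha/2}R^8).
\]
For any fixed $c>0$, only the region $|n|\le R^2$, $|x-y|\le cR\sqrt\eps$ contributes more than negligibly to $\mu_\partial(\tilde\varphi_y)$, and $\tilde\varphi_y\ge0$ in that region. By (\ref{cone}), the set $W_\eps=\{y\in W:\Phi\le\Delta-\eps R^2/4\}$ lies at distance more than $cR\sqrt\eps$ from $\partial\Omega$ if $c$ is small. We conclude that
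\begin{equation}\label{ineq}
\cM\rho\ge-\eps^{\alpha/3}\ \mbox{ on }O,\qquad|\cM\rho|\le\eps^{\alpha/3}\ \mbox{ on }W_\eps .
\end{equation}

{\em A barrier.} Let ${\mathcal B}_-$ and ${\mathcal B}_*$ be the closed balls of radius $C_0\sqrt\eps$ about $x_-$ and $x_*$, with $C_0$ large and fixed. By (\ref{up}), outside these balls
\begin{equation}\label{bar}
\cM\chi(\Phi)\le-c\,\chi'(\Phi)|\nabla\Phi|^2\quad\mbox{whenever }\chi'\ge0\mbox{ and }\eps\chi''\le\chi'/R .
\end{equation}
Apply this to
\[
\Psi=\frac1{R^2}\Big[\log\Phi+{\rm arsinh}\,\frac{\Phi-\Delta}{\eps R}\Big].
\]
Outside the balls we have $|\nabla\Phi|^2\ge c(|\Phi-\Delta|+\eps)$ near $x_*$, and $|\nabla\Phi|^2\ge c\Phi$ elsewhere. Hence $\cM\Psi\le-c/R^3<-\eps^{\alpha/3}$ there, while $\Psi=O(1/R)$.

{\em Location of the maximum.} By (\ref{ineq}), $\rho-\Psi$ has no local maximum in $O\setminus({\mathcal B}_-\cup{\mathcal B}_*)$. So the maximum of $\rho$ over the two balls tends to $1$. Suppose that along a subsequence this happens in the ball with center $x'$. Along a further subsequence, $\rho(x'+\sqrt\eps\,\omega)$ converges in $C^2_{\rm loc}$ to a function $\rho_\infty\le1$ that attains the value $1$ and satisfies
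\[
\sum_{i,j}D_{ij}(x')\partial_{ij}\rho_\infty-(\nabla v(x')\omega)\cdot\nabla\rho_\infty\ge0\quad\mbox{on }{\mathbb R}^M .
\]
Hopf's strong maximum principle \cite[Theorem 3.5]{GT} says that a $C^2$ subsolution of a uniformly elliptic operator, with locally bounded coefficients and no zeroth order term, is constant on a connected open set if it attains its maximum there. Thus $\rho_\infty\equiv1$. This is impossible for $x'=x_*$, because $\mu$ is carried by $\cD$, and so $\rho_\infty(-t\bl)\to0$ as $t\to\infty$. Therefore $x'=x_-$, and $\rho\to1$ uniformly on ${\mathcal B}_-$.

{\em Lower bound.} By (\ref{ineq}) and (\ref{bar}), the function
\[
\rho+\Psi+\exp\Big(\frac{\Phi-\Delta}{\eps R}+\frac R4\Big)
\]
has no local minimum in the interior of $W_\eps\setminus{\mathcal B}_-$. On the boundary of that set it is at least $1-o(1)$. Hence $\rho\to1$ uniformly on $\{y\in W:\Phi\le\Delta-\eps R^2/3\}$. By (\ref{d}), this set contains $y_\eps+\sqrt\eps\,\omega$ for each fixed $\omega$ and small $\eps$.

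Finally, the rescaled measures in the statement give bounded mass to unit balls. Any vague limit of them is thus a tempered measure whose convolution with a Gaussian is the constant $K(\lim y_\eps)$. The Fourier transform of a Gaussian has no zeros, so the limit is that constant times Lebesgue measure. The bound on unit balls extends the convergence to $\psi$ with Gaussian decay.
\end{proof}

As a first application we compute $\E_z\tau=\mu(1/h)$. We have $1/h\le(3/2)^{|n|}$, near $x_-$ because each $r_i$ is close to $1$, and elsewhere because $\eps|n|\to0$. The region $|n|>R^2$ is therefore negligible. So is the rest of the region $|x-x_-|>R\sqrt\eps$, where $\log h\ge cR^2$. What remains lies in $\cS$, and there $1/h\sim\exp(-\omega^T\bH_-\omega/2)$ with $\omega=(x-x_-)/\sqrt\eps$. Proposition \ref{dens} gives
\begin{equation}\label{well}
\E_z\tau\sim\E_z\int_0^\tau{\bf 1}_{\cS}(Z_t)\,dt\sim\frac{\cN(2\pi\eps)^{M/2}}{\sqrt{\det\bH_-}} .
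\end{equation}

\subsection{A test function at the saddle}
It remains to find $\cN$. Let $\theta$ be a smooth nonincreasing function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
\[
s=\frac{\ell(x)}{\sqrt\eps},\qquad\xi(x)=\int_0^s\e^{-t^2/2}\theta(t-R)\,dt,
\]
and let $\tilde\xi$ be given by the last part of Lemma \ref{avg}. Dynkin's formula reads
\begin{equation}\label{flux}
\E_z\tilde\xi(Z_\tau)-\tilde\xi(z)=\mu(h^{-1}L\tilde\xi).
\end{equation}

Consider the right-hand side. The function $L\tilde\xi$ vanishes outside the strip $s\le R+1$. Inside it, (\ref{ell}) and the normalization of $\ell$ give
\[
L\tilde\xi=\e^{-s^2/2}\Big[\nu\,\theta'(s-R)+O\big(R^2(\sqrt\eps+|x-x_*|)(1+|n|)^4\big)\Big].
\]
Within $\overline\Omega$ the strip is close to $x_*$, so $\prod_ir_i^{-n_i}\le(5/4)^{|n|}$ there. Write $\omega=(x-x_*)/\sqrt\eps$. By (\ref{cone}), the region $|\omega|>R^2$ contributes negligibly to $\e^{\Delta/\eps}\mu(h^{-1}L\tilde\xi)$. For $|\omega|\le R^2$, Taylor's theorem gives
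\[
\frac{s^2}2+\frac{\Phi-\Delta}\eps=\frac12\omega^T(\bH_*+\bl\bl^T)\omega+O(\eps^{\alpha/3}).
\]
The quadratic form is nonnegative, so $|n|>R^2$ contributes negligibly as well. The remaining set has $\mu$-mass at most $C\cN\eps^{M/2}R^{2M}$. On it, by (\ref{d}),
\[
\e^{\Delta/\eps}h^{-1}L\tilde\xi=\psi(\omega-R\bd)+O(\eps^{\alpha/3}),\qquad
\psi(\omega)=\nu\,\theta'(\bl\cdot\omega)\,\e^{-\omega^T(\bH_*+\bl\bl^T)\omega/2}.
\]
To integrate $\psi$, use the basis formed by $\bd$ and an $\bH_*$-orthonormal basis of $\bl^\perp$. Its determinant has modulus $|\det\bH_*|^{-1/2}$, so Proposition \ref{dens} yields
\[
\mu(h^{-1}L\tilde\xi)\sim-J,\qquad J\equiv\cN\eps^{M/2}K(x_*)\,\frac{\nu(2\pi)^{(M-1)/2}}{\sqrt{|\det\bH_*|}}\,\e^{-\Delta/\eps}.
\]

On the left-hand side of (\ref{flux}), $\tilde\xi(z)\to\sqrt{\pi/2}$. Exits through $\Gamma$ with $|N_\tau|\le R^2$ contribute $o(1)$ to the expectation, since $\xi=0$ on $\Gamma$. So does the event $|N_\tau|=n_\eps$, by Lemma \ref{crude}. The other exits have $\Phi=\Delta+\delta$, or lie on $\Gamma$ with $|n|>R^2$. Their contribution to $\mu_\partial(\tilde\xi/h)$ is $\e^{-\Delta/\eps}$ times a negligible quantity, hence $o(J)$.

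Therefore $J\to\sqrt{\pi/2}$. Eliminating $\cN$ from (\ref{well}), we obtain the first part of
\begin{equation}\label{loc}
\E_z\tau\sim\E_z\int_0^\tau{\bf 1}_{\cS}(Z_t)\,dt\sim\frac1\lambda,\qquad\P_z(\tau<T)\to0 .
\end{equation}
The second part follows from Lemma \ref{crude}: an exit through $\{\Phi=\Delta+\delta\}$ has probability at most $\e^{-(\Delta+\delta-o(1))/\eps}\mu_\partial(1)$, and $\mu_\partial(1)\le C\cN/\eps\le\eps^{-C}\e^{\Delta/\eps}$. Because $z$ was allowed to depend on $\eps$, both parts hold uniformly on $\cS$.

\subsection{Principal eigenvalue}
The last step is to pass from $\tau$ to $T$.

\begin{theorem}\label{T2}
Suppose that ${\bf w}$ is invertible and that {\rm(H1)--(H3)} hold. Start the network from any fixed state $(x_0,n_0)$ with $x_0\in W$ and $\Phi(x_0)<\Delta$. With $\lambda$ given by (\ref{lam2}), we have $\E T\sim1/\lambda$ and $\lambda_0\sim\lambda$, and $\lambda T$ converges in law to a unit exponential variable as $\eps\to0$.
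\end{theorem}

\begin{proof}
Take $\delta$ so small that the initial state lies in $\cS$ for small $\eps$. Let $T'$ be the first time that $Z$ enters $\cS$ or $X$ leaves $\cD$. We claim that
\begin{equation}\label{ret}
\E_zT'\le C\e^{\Delta/2\eps}+V(z)\quad\mbox{for all }z .
\end{equation}
Start in $\cC$, so that $\E|N_t|\le C$ for all $t$. Since $L(x+\eps n)=b(x)$, the process $X_t+\eps N_t-\int_0^tb(X_{t'})dt'$ is a martingale, with variance $O(\eps)$ on bounded time intervals. By Gronwall's inequality, $X_t$ is within $O(\sqrt\eps)$ of the mean-field orbit in mean. Given a small $\delta_1>0$, (H1) and compactness show that this orbit comes within $\delta_1$ of $x_-$ or $x_*$ in bounded time. With probability at least $1/2$, $X$ is then within $2\delta_1$ of that point and $|N|\le C$.

Near $x_-$ this means that $Z\in\cS$. Near $x_*$, choose a vector of counts $n^*$ with $\bl\cdot(n^*-x_*)<0$, which is possible because $x_*=f(x_*)$ has positive entries. With probability at least $c\,\e^{-C\delta_1/\eps}$, the counts move directly to $n^*$ within time $\eps$ and stay there for a time $C\delta_1$. This carries $X$ across $\Gamma$. For small $\delta_1$, a trial of bounded duration thus reaches $T'$ with probability at least $\e^{-\Delta/2\eps}$. By (\ref{V}), a trial followed by a return to $\cC$ has bounded mean duration. This proves (\ref{ret}).

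Let $E_t=\sup_{z\in\cS}\E_z(T\wedge t)$. Since $V(Z_\tau)\le C$, the strong Markov property, (\ref{loc}) and (\ref{ret}) give
\[
E_t\le\frac{1+o(1)}\lambda+o(1)\big(C\e^{\Delta/2\eps}+E_t\big)
\]
uniformly in $t$. Hence $\sup_{\cS}\E_zT\le(1+o(1))/\lambda$. With (\ref{ret}) this is the first half of (\ref{two}). The second half is contained in (\ref{loc}), and Lemma \ref{kac} applies.
\end{proof}

\subsection{Comparison with the formal result}\label{res2}
Equation (\ref{HJ}) is the Hamilton--Jacobi equation of \S 4.2 of \cite{BN}, written in the variable $x$. Their quasistationary density is $\e^{-\Phi/\eps-\Phi_1}{\bf R}_0$, where ${\bf R}_0$, once normalized, is the product of Poisson laws with means $f_ir_i$. With $\eta_n=\prod_ir_i^{n_i}$, their solvability condition for $\Phi_1$ is
\[
\sum_n\eta_n\nabla\cdot\big[(n-x)\e^{-\Phi_1}{\bf R}_0(n)\big]=0 .
\]
Since $(n-x)\cdot\nabla\eta_n=P\eta_n$, this is the transport equation of (H3) for $K=\e^{-\Phi_1}\sum_n\eta_n{\bf R}_0(n)$. In particular $K=\e^{-\Phi_1}$ at the fixed points.

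Now let $M=2$, and take all derivatives with respect to $u={\bf w}x$, which does not change the ratio of determinants in (\ref{lam2}). Let the subscripts $\perp$ and $\parallel$ denote the unit normal and tangent to the separatrix at the saddle. Let $B$ be the variance of the normal velocity under the Poisson law at the saddle, as in the one-population formula. Then (\ref{d}) says that $\nu=B|\Sigma|$, where
\[
\Sigma=\Phi_{\perp\perp}-\Phi_{\perp\parallel}^2/\Phi_{\parallel\parallel}.
\]
Since $\det\bH_*=\Sigma\,\Phi_{\parallel\parallel}$, the rate (\ref{lam2}) becomes
\[
\lambda=\frac B\pi\,\e^{-\Phi_1(x_*)}\,\e^{-\Delta/\eps}\sqrt{\frac{|\Sigma|\det\bH_-}{\Phi_{\parallel\parallel}}}.
\]
This is the formula of \S 4.4 of \cite{BN}, except that they have the normal derivative $\Phi_{\perp\perp}$, understood in absolute value, in place of $\Sigma$. The two agree when $\Phi_{\perp\parallel}=0$. Otherwise Theorem \ref{T2} shows that $\Sigma$ must be used.

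\section{Discussion}

We have derived the escape rate of the hybrid network without constructing the principal eigenfunction or resolving the boundary layer at the separatrix. For one population, the identity (\ref{key}) reduces the backward equation to the scalar equation (\ref{ode}). A single term that grows geometrically in the spike count then controls both the interior error and the boundary values. For several populations, Gaussian smoothing supplies the ellipticity that the process lacks, and the WKB approximation follows from the maximum principle.

Hypotheses (H1)--(H3) hold for either well of the bistable one-population model, with the explicit $\Phi$ and $\Phi_1$ of \S 3 measured from the corresponding stable point. Theorem \ref{T2} therefore also covers escape from the high activity state. For coupled populations they remain assumptions on the deterministic equations. When the potential has no Hessian at the saddle, the two-population formula is not defined as written, and our argument does not determine what should replace it.

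\end{document}
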